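# A Note on an Elementary Proof of the Pairwise Generalization Bound for Multi-class Large-margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Dogan, Glasmachers, and Igel that turns any generalization bound for binary large-margin classifiers into a multi-class bound. The proof evaluates one sum over the possible sizes of a two-class subsample and cites no concentration inequality. All constants are retained, and the bound holds uniformly over the function class. An example shows that the theorem implies a binomial tail bound, which limits how much further its proof can be simplified.

## 1 Introduction

Many generalization bounds are available for large-margin classifiers with two classes (e.g., [1, 2]), and dedicated analyses exist for more than two (e.g., [3, 4]). Dogan, Glasmachers, and Igel [5] showed that an arbitrary binary bound yields a multi-class bound when it is summed, with empirical weights, over all pairs of classes. Their proof, the only one we know of, has two stages. It first derives an unweighted bound. It then introduces the weights by estimating the probabilities of all class pairs with Hoeffding's inequality [6].

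In this note, we prove the weighted bound in one stage and from first principles. The decomposition into pairs and the allocation of the confidence parameter are taken from [5]. Our observation is that the binary bound is applied to a subsample of random size, so one has to sum over this size in any case, a step left implicit in [5]. The same sum also takes care of the weights, at the cost of one derivative. The device used for this, comparing two binomial distributions term by term, is a known way of proving tail bounds; see Chen [7] and the argument in Section 3.4 of Mulzer's survey [8].

The following section fixes the setting. Section 3 contains the theorem and its complete proof. Section 4 uses an example to examine how much simpler a proof could be.

## 2 Large-margin Classification with Several Classes

Let $Y=\{1,\dots,d\}$ with $d\ge 2$, and let the training set $S\in(X\times Y)^\ell$ consist of $\ell\geq 1$ independent draws from a distribution $P$. We write $\Pr$ for probabilities over $S$, and we take all events to be measurable. Let $\mathbb F$ be a class of functions $f=(f_1,\dots,f_d):X\to\mathbb R^d$, for instance with components $f_c=\langle w_c,\phi(\cdot)\rangle+b_c$ in a kernel feature space. The classifier belonging to $f$ and its risk are

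$$h_f(x)=\arg\max_{c\in Y}f_c(x)\ ,\qquad \mathcal R(f)=P\big(h_f(x)\ne y\big)\ .$$

An error involves exactly one pair of classes, formed by the true and the predicted label. Hence

$$\mathcal R(f)=\sum_{1\le c<e\le d}P\big(\{y,h_f(x)\}=\{c,e\}\big)\ . \tag{1}$$

In a binary problem with labels $\pm1$, a function $g:X\to\mathbb R$ classifies by its sign. We denote its risk by $\mathcal R(g)$, and the average of $\max\{0,1-y\,g(x)\}$ over a sample $T$ by $\mathcal R^{\text{hinge}}_T(g)$.

Each pair $c<e$ of positive probability defines such a problem: condition $P$ on $y\in\{c,e\}$, and rename $c$ as $+1$ and $e$ as $-1$. We set

$$f^{(c,e)}=\tfrac12(f_c-f_e)\ ,\qquad \mathbb F^{(c,e)}=\big\{f^{(c,e)}\,\big|\,f\in\mathbb F\big\}\ ,$$

and $\mathcal R(f^{(c,e)})$ always refers to this conditional distribution. When $h_f$ mistakes one of the two classes for the other, so does $f^{(c,e)}$. Therefore[^1]

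$$P\big(\{y,h_f(x)\}=\{c,e\}\big)\le P\big(y\in\{c,e\}\big)\cdot\mathcal R\big(f^{(c,e)}\big)\ . \tag{2}$$

Finally, $S^{(c,e)}$ denotes the subsequence of $S$ with labels in $\{c,e\}$, and $\ell^{(c,e)}$ is its length.

[^1]: Ties must be treated compatibly, as is implicit in [5]. If a zero margin counts as a binary error, then (2) holds for every tie-breaking rule of $h_f$. It also holds if both classifiers break ties by one fixed order of the classes, or if both break them uniformly at random. In the last case, when $f_c(x)=f_e(x)$, the wrong member of the pair is chosen with probability at most $1/2$ by $h_f$ and exactly $1/2$ by the binary classifier.

## 3 From Binary to Multi-class Bounds

Consider the size of the subsample of one pair. If it is not much smaller than expected, then the empirical weight is large enough, and only the binary bound can fail. If it is much smaller, then that size is itself improbable. Both cases gain the same factor. We start from the hypothesis of [5], with the quantifiers written out:

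**Assumption 1** *Let $\mathbb F^{bin}$ be a class of functions $X\to\mathbb R$. For every distribution on $X\times\{\pm1\}$, every $n\ge1$, and every $\delta\in(0,1)$, an i.i.d. sample $T$ of size $n$ satisfies, with probability at least $1-\delta$,*

$$\mathcal R(g)\le B^{bin}\Big(n,\ \mathcal R_T^{hinge}(g),\ \mathcal C(\mathbb F^{bin}),\ \delta\Big)\qquad\text{for all } g\in\mathbb F^{bin}\ .$$

*The complexity measure $\mathcal C$ is allowed to depend on $T$.*

The assumption is needed only for the classes $\mathbb F^{(c,e)}$ and their conditional distributions. For an empty sample we read $B^{\text{bin}}$ as the trivial bound $1$, so that it also covers $n=0$. The result to be proved is:

**Theorem 1 (Dogan, Glasmachers, and Igel [5])** *Let Assumption 1 hold for the classes $\mathbb F^{(c,e)}$, and let $\delta\in(0,1)$. Then, with probability at least $1-\delta$, all $f\in\mathbb F$ satisfy*

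$$\mathcal R(f)\le\sum_{1\le c<e\le d}\left(\frac{\ell^{(c,e)}}{\ell}+\varepsilon\right)\cdot B^{bin}\Big(\ell^{(c,e)},\ \mathcal R^{hinge}_{S^{(c,e)}}\big(f^{(c,e)}\big),\ \mathcal C\big(\mathbb F^{(c,e)}\big),\ \eta\Big)\ , \tag{3}$$

*where $\mathcal C(\mathbb F^{(c,e)})$ is evaluated on $S^{(c,e)}$, and*

$$\eta=\frac{\delta}{d(d-1)}\ ,\qquad \varepsilon=\frac1{\sqrt\ell}\sqrt{\frac{\log(d(d-1))-\log\delta}{2}}\ .$$

*Proof.* Fix $c<e$. Let $E$ be the event that, for some $f\in\mathbb F$, the summand of this pair in (1) exceeds its summand in (3). As there are $d(d-1)/2$ pairs, it suffices to show $\Pr(E)\le2\eta$.

Put $p=P(y\in\{c,e\})$ and $q=p-\varepsilon$. We may assume $p>0$, since otherwise $\Pr(E)=0$. With $\beta_n(t)=\binom{\ell}{n}t^n(1-t)^{\ell-n}$, the size $\ell^{(c,e)}$ equals $n$ with probability $\beta_n(p)$.

Let $n\ge\ell q$. Given $\ell^{(c,e)}=n$, the weight in (3) is at least $p$, so by (2) the event $E$ requires the binary bound to fail on $S^{(c,e)}$. Whichever $n$ positions of $S$ this subsample occupies, it is i.i.d. from the conditional distribution of the pair. Assumption 1 thus gives $\Pr(E,\ \ell^{(c,e)}=n)\le\eta\,\beta_n(p)$.

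Let $n<\ell q$, which forces $q>0$. For $q<t<p$, the inequality $t(1-t)\le1/4$ yields

$$\frac{\mathrm d}{\mathrm dt}\log\beta_n(t)=\frac{n-\ell t}{t(1-t)}\le-4\ell\,(t-q)\ . \tag{4}$$

Integrating from $q$ to $p$ gives $\beta_n(p)\le\exp(-2\ell\varepsilon^2)\,\beta_n(q)=\eta\,\beta_n(q)$. (For $p=1$ the left side is zero.)

Summing over $n$ and using that binomial probabilities add up to one, we obtain

$$\Pr(E)\le\eta\sum_{n\ge\ell q}\beta_n(p)+\eta\sum_{n<\ell q}\beta_n(q)\le2\eta\ .\qquad\square$$

No monotonicity or other regularity of $B^{\text{bin}}$ has been used, and $f$ may be chosen after seeing $S$. If the binary bound is available only for each function fixed in advance, the same proof with $f$ fixed in the definition of $E$ gives (3) for each fixed $f$.

## 4 Example: A Bound Based on Counting Hypotheses

The constants in (3) are those of [5], so the Rademacher bound in Corollary 1 of that paper follows by the same substitution. Here we insert a more basic binary bound, in order to see whether the estimate (4) could have been avoided. Nothing in this section is needed for the proof above.

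### 4.1 A Binary Bound for Finite Classes

The following is a form of the Occam bound of Blumer et al. [9]:

**Theorem 2** *For a finite class $\mathbb F^{bin}$, Assumption 1 holds with $\mathcal C=\log|\mathbb F^{bin}|$ and*

$$B^{bin}(n,r,\mathcal C,\delta)=\begin{cases}\big(\mathcal C+\log(1/\delta)\big)/n&\text{if } r=0\ ,\\ 1&\text{if } r>0\ .\end{cases}$$

*Proof.* A function $g$ has zero empirical hinge loss with probability at most $(1-\mathcal R(g))^n\le\exp(-n\mathcal R(g))$. If $\mathcal R(g)>(\mathcal C+\log(1/\delta))/n$, this is less than $\delta/|\mathbb F^{\text{bin}}|$. Summing over these $g$ proves the claim. □

### 4.2 Why a Tail Estimate Remains

Theorems 1 and 2 together imply a statement about coin tossing:

**Corollary 1** *Let $N$ be the number of heads in $\ell$ independent tosses of a fair coin. For every $\varepsilon>0$,*

$$\Pr\left(\frac N\ell<\frac12-\varepsilon-4\varepsilon^2-6\varepsilon^3\right)\le6\exp(-2\ell\varepsilon^2)\ .$$

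*Proof.* Call the right side $\delta$; we may assume $\delta<1$. For $d=3$, the given $\varepsilon$ is then the one in Theorem 1, and $\log(1/\eta)=2\ell\varepsilon^2$.

Let $X=\{u,v\}$, and let $P$ put mass $1/2$ on each of $(u,1)$ and $(v,3)$. Let $\mathbb F=\{f\}$ with $f(u)=(0,2,-2)$ and $f(v)=(0,0,2)$, so that $\mathcal R(f)=1/2$. Take $N$ to be the number of training examples of class 1.

For the pair $(1,2)$ the binary bound equals $1$, because its subsample is empty or has positive hinge loss. The pairs $(1,3)$ and $(2,3)$ have zero hinge loss and subsamples of sizes $\ell$ and $\ell-N$. If $N<\ell/2$, the right side of (3) is therefore

$$\left(\frac N\ell+\varepsilon\right)+(1+\varepsilon)\,2\varepsilon^2+\left(\frac{\ell-N}{\ell}+\varepsilon\right)\frac{2\ell\varepsilon^2}{\ell-N}\ \le\ \frac N\ell+\varepsilon+4\varepsilon^2+6\varepsilon^3\ .$$

On the event in the corollary this is less than $\mathcal R(f)$. By Theorem 1, the event has probability at most $\delta$. □

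Apart from the factor 6 and the higher-order terms in $\varepsilon$, this is the fair-coin case of the tail bound of Okamoto [10] and Hoeffding [6]. Every proof of Theorem 1 thus establishes an exponential tail estimate with the same leading constant in the exponent. In our proof, that work is done by (4).

## 5 Discussion

The proof in Section 3 uses conditioning on the subsample size, the inequality $t(1-t)\le1/4$, and a union bound over pairs. Compared with [5], it needs neither the preliminary unweighted bound nor a separate stage in which all class-pair probabilities are estimated. It also does without Hoeffding's theorem, and so without the moment generating function, Markov's inequality, and the parameter optimization in its usual proof. Random subsample sizes, empty subsamples, and ties are treated explicitly.

The original argument is already brief once Hoeffding's inequality is granted, so the gain lies in fewer stages and prerequisites rather than in printed length. The underlying reduction is still that of [5]. Moreover, the case $n<\ell q$, summed on its own, is a short derivation of the classical binomial tail bound, for which we claim no novelty. By Corollary 1, a proof that avoids such an estimate altogether would have to be a proof of a different multi-class bound.
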